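\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf A pointwise characterization of sub-game perfect equilibria
for SDEs with conditional mean field terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize sub-game perfect equilibria by a pointwise maximum principle
when the dynamics and the costs are random, depend on the initial time and
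state, and involve the law of the state conditioned on any part of the initial
information. The main step is to construct the diagonal of the first order
adjoint process. Under moment conditions, and along initial states such as
It\^o processes, we do this in every dimension for coefficients with bounded
H\"older continuous second derivatives. Bounded continuous second derivatives
suffice for the scalar model of Djehiche and Huang, but not in dimension three.
\end{abstract}

\section{Introduction}

A decision maker whose criterion depends on her present state, or nonlinearly on
her present forecast of the future, will in general wish to revise her plans as
time passes. Strotz (1955) proposed to regard her successive selves as players
and to look for an equilibrium among them. Ekeland and Lazrak (2006) defined
such equilibria in continuous time by spike variations. Bj\"ork, Khapko and
Murgoci (2017) developed the Markov theory, and Hu, Jin and Zhou (2012) the
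open-loop theory of linear-quadratic models.

Djehiche and Huang (2016) stated a necessary and sufficient condition for
equilibrium for a scalar nonlinear SDE whose coefficients depend on the mean of
the state and are bounded together with two derivatives. Each player $t$ has her
own adjoint pair $(p^t,q^t)$ on $[t,T]$, and the condition is the inequality of
Peng (1990) evaluated at $(p^t(t),q^t(t))$. However, $q^t(s)$ is defined only for
almost every $s$. Hamaguchi (2021) pointed out that the diagonal $q^t(t)$ had
therefore not been justified. He constructed it for families that are
continuously differentiable in $t$, and so characterized open-loop equilibria
for recursive costs with general discounting, without mean field terms.

For linear-quadratic models the dependence of $q^t$ on $t$ is explicit, and
characterizations are due to Hu, Jin and Zhou (2017) and Wang (2018); see also
Yong (2017) for conditional means in a linear state equation. For nonlinear
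models, the condition of Yan and Yong (2019) still contains a limit, and Alia
(2020) proves a verification theorem for deterministic coefficients. Wang and
Zheng (2021) characterize closed-loop equilibria through backward SPDEs, for
costs that involve the initial state and conditional expectations. Possama\"i and
Rodriguez Polo (2026) treat state-dependent costs for Markov dynamics with
uncontrolled volatility. We know of no construction of the diagonal for a
nonlinear state equation that contains the law seen by player $t$. In that case
$q^t$ depends on $t$ through an infinite dimensional parameter which may be as
rough as a martingale and is itself defined by a fixed point problem.

Our first main result (Theorem \ref{main}) constructs the diagonal and proves the
characterization in this setting. The state has any dimension, the coefficients
are random and may be unbounded, and the control enters the diffusion and ranges
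over a separable metric space. The mean field term is a Hilbert space valued
conditional expectation with respect to an arbitrary subfiltration, so it can be
the whole conditional law. Open-loop and smooth feedback strategies are treated
together. Besides moment conditions and a quadratic variation bound on the
initial data, we ask that the second derivatives be bounded and H\"older
continuous of some positive order. No ellipticity, Markov property or Malliavin
differentiability is needed. For a scalar state and unconditional means the
H\"older condition can be dropped, so the theorem of Djehiche and Huang is
obtained under its original assumptions. Our second main result (Theorem
\ref{counter}) shows that it cannot be dropped in dimension three: the quotient
that defines an equilibrium may then oscillate between $-\infty$ and $+\infty$ at
almost every time.

The spike expansion follows Peng (1990), with the observation of Buckdahn,
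Djehiche and Li (2011) and Buckdahn, Li and Ma (2016) that the mean of the first
variation is negligible. The construction of the diagonal borrows the idea of a
controlled expansion from Gubinelli (2004), and that of dyadic refinement from
sewing arguments such as L\^e (2020). We do not address existence of equilibria,
recursive costs, or conditioning on a common noise up to the running time. For
optimal control in the last setting see Spille and Stannat (2026).

Section \ref{s2} formulates the problem, Section \ref{s3} states the two
theorems, and Section \ref{s4} gives applications. The proofs occupy Sections
\ref{s5} and \ref{s6}. Constants $C$ may change from line to line.

\section{Notation and statement of the problem}\label{s2}

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$, and let
$\mathbb F=(\cF_t)$ be the augmented filtration generated by $W$ and an
independent initial $\sigma$-field. Let $\mathbb G=(\mathcal G_t)$ be any
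filtration with $\mathcal G_t\subset\cF_t$, and write
\[
E^t=E[\,\cdot\mid\mathcal G_t],\qquad E_t=E[\,\cdot\mid\cF_t].
\]
Let $U$ be a separable metric space, $K$ a separable Hilbert space, and
$\psi:\R^d\to K$. Points of $\R^d\times K$ are written $a=(y,z)$, and $D$ is the
Fr\'echet derivative in $a$. The coefficients $(b,\sigma,h)(s,\omega,a,v)$ take
values in $\R^d\times\R^{d\times n}\times\R$ and are progressively measurable.
The terminal cost $g(\omega,a)$ is $\cF_T$-measurable. We suppress $\omega$.

A \emph{strategy} is a $U$-valued map $u(s,\omega,a)$, jointly measurable for the
progressive and Borel $\sigma$-fields. It is a \emph{control} if it does not
depend on $a$. Two $\mathbb F$-adapted processes are given: the initial state
$\xi_t\in\R^d$ of player $t$, and her reference value $\zeta_t\in K$. She
considers, on $[t,T]$, the system
\begin{equation}\label{sde}
\begin{cases}
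dX(s)=b(s,\Lambda(s),u(s,\Lambda(s)))\,ds
 +\sigma(s,\Lambda(s),u(s,\Lambda(s)))\,dW(s),\quad X(t)=\xi_t,\\
\Lambda(s)=(X(s),m(s)),\qquad m(s)=\zeta_t+E^t[\psi(X(s))],
\end{cases}
\end{equation}
and the cost
\[
J(t,u)=E^t\Big[\int_t^Th(s,\Lambda(s),u(s,\Lambda(s)))\,ds+g(\Lambda(T))\Big].
\]
Her starting point is $a_t=(\xi_t,\zeta_t+E^t\psi(\xi_t))$.

Fix a strategy $\hat u$. For $\varphi=b,\sigma,h$ put
\[
\hat\varphi(s,a)=\varphi(s,a,\hat u(s,a)),\qquad
\delta\varphi(s,a,v)=\varphi(s,a,v)-\hat\varphi(s,a).
\]
A family of random variables is \emph{moderate} if it is bounded in $L^k(\Omega)$
for every $k<\infty$. A set $\mathcal V$ of controls is \emph{bounded} if the
variables $(b,\sigma,h,Dh)(s,a_t,u(s))$, with $t\le s$ and $u\in\mathcal V$, form
a moderate family. A control $u$ is \emph{admissible} if $\{u\}$ is bounded.

\begin{assumption}\label{A1}
The following hold, with bounds uniform in $(s,\omega,v)$.
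\begin{itemize}
\item[(i)] $\xi$ and $\zeta$ are square integrable, and the sums
$\sum_kE(|\xi_{t_{k+1}}-\xi_{t_k}|^2+|\zeta_{t_{k+1}}-\zeta_{t_k}|^2)$ are bounded
over all partitions of $[0,T]$. The map $\psi$ is $C^3$, and
$\psi',\psi'',\psi'''$ are bounded.
\item[(ii)] $b,\sigma,h$ are continuous in $v$, and $b,\sigma,Dh$ are Lipschitz
in $a$.
\item[(iii)] $\hat b,\hat\sigma,\hat h,g$ are $C^2$ in $a$ with bounded second
derivatives, and $D\hat b,D\hat\sigma$ are bounded.
\item[(iv)] The variables $(\hat b,\hat\sigma,\hat h,D\hat h)(s,a_t)$ and
$(g,Dg)(a_t)$, $t\le s$, form a moderate family. The constant controls and the
control $s\mapsto\hat u(s,a_s)$ are admissible.
\end{itemize}
\end{assumption}

Square integrable It\^o processes satisfy the first requirement in (i).
Condition (iv) is automatic when the coefficients and their first derivatives
are bounded, and then the set of all controls is bounded. Here and below we use
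the progressive version of $(a_t)$ provided by Lemma \ref{tame}.

\begin{assumption}\label{A2}
One of the following holds.
\begin{itemize}
\item[(A)] For some $\alpha\in(0,1)$, the second derivatives of
$\hat b,\hat\sigma,\hat h,g$ are $\alpha$-H\"older in $a$, uniformly in
$(s,\omega)$.
\item[(B)] $d=1$, $\mathbb G$ is trivial, $\zeta$ is deterministic and Lipschitz,
and $d\xi_s=b^0(s)\,ds+\sigma^0(s)\,dW(s)$ with $(b^0(s),\sigma^0(s))_{s\le T}$
moderate.
\end{itemize}
We set $\gamma_0=\alpha/2$ in case (A) and $\gamma_0=1/10$ in case (B).
\end{assumption}

Given $t$ and a control $u$, let $u^\e$ be the strategy equal to $u$ on
$[t,t+\e]$ and to $\hat u$ afterwards.

\begin{definition}\label{def}
The strategy $\hat u$ is a \emph{sub-game perfect equilibrium} along
$(\xi,\zeta)$ if, for every admissible $u$ and a.e.\ $t$,
\[
\e^{-1}\big(J(t,\hat u)-J(t,u^\e)\big)^+\longrightarrow0
\quad\text{in probability as }\e\downarrow0.
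\]
The exceptional set of times may depend on $u$.
\end{definition}

\section{Adjoint equations and the stochastic maximum principle}\label{s3}

Let $\Lambda^t=(X^t,m^t)$ solve \eqref{sde} for $\hat u$, and define
\[
\hat H(s,a,p,q)=\langle p,\hat b(s,a)\rangle+\langle q,\hat\sigma(s,a)\rangle
-\hat h(s,a).
\]
In the next two equations all coefficients are evaluated along
$(\Lambda^t,p^t,q^t)$. The first order adjoint equation of player $t$ is
\begin{equation}\label{adj1}
\begin{cases}
dp^t=-\{\hat H_y+\psi'^*\lambda^t\}\,ds+q^t\,dW,\qquad
p^t(T)=-g_y+\psi'^*\lambda^t(T),\\
\lambda^t(s)=E^t[\hat H_z(s)]\ \ (s<T),\qquad \lambda^t(T)=-E^t[g_z].
\end{cases}
\end{equation}
With $\hat\sigma^j$ the $j$th column of $\hat\sigma$, the second order equation is
\begin{equation}\label{adj2}
\begin{aligned}
dP^t={}&-\Big\{\hat b_y^*P^t+P^t\hat b_y+\sum_j\big(\hat\sigma_y^{j*}P^t
\hat\sigma^j_y+\hat\sigma_y^{j*}Q^{t,j}+Q^{t,j}\hat\sigma_y^j\big)
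+\hat H_{yy}+\langle\lambda^t,\psi''\rangle\Big\}ds\\
&+Q^t\,dW,\qquad\qquad P^t(T)=-g_{yy}+\langle\lambda^t(T),\psi''\rangle .
\end{aligned}
\end{equation}
Both are uniquely solvable, and $\bar p(t)=p^t(t)$ and $\bar P(t)=P^t(t)$ have
progressive versions (Section \ref{s5}). Finally, let
\[
\mathcal H(s,a,v,p,q,P)=\Big(\langle p,\delta b\rangle
+\langle q,\delta\sigma\rangle-\delta h
+\tfrac12\tr(\delta\sigma^*P\,\delta\sigma)\Big)(s,a,v).
\]

\begin{theorem}[Characterization of equilibria]\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(a)] There is a progressive process $\bar q$, unique up to null sets, which
belongs to $L^k(dt\otimes d\mathbb P)$ for all $k<2$ and satisfies, for a.e.\ $t$,
\begin{equation}\label{trace}
\frac1\e E\int_t^{t+\e}|q^t(s)-\bar q(s)|\,ds=o(\e^\gamma)
\qquad\text{for all }\gamma<\gamma_0.
\end{equation}
\item[(b)] Put $\cK(t,v)=\mathcal H(t,a_t,v,\bar p(t),\bar q(t),\bar P(t))$. For
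every admissible $u$ and a.e.\ $t$,
\[
\lim_{\e\downarrow0}\frac{J(t,\hat u)-J(t,u^\e)}\e=E^t[\cK(t,u(t))]
\qquad\text{in }L^1(\Omega).
\]
\item[(c)] The strategy $\hat u$ is a sub-game perfect equilibrium along
$(\xi,\zeta)$ if and only if
\begin{equation}\label{smp}
\cK(t,v)\le0\quad\text{for all }v\in U,\qquad dt\otimes d\mathbb P\text{-a.e.}
\end{equation}
In that case, for all $t$ outside a single null set and every bounded set
$\mathcal V$ of controls,
$\sup_{u\in\mathcal V}E(J(t,\hat u)-J(t,u^\e))^+=o(\e)$.
\end{itemize}
\end{theorem}

Relation \eqref{trace} is a quantitative, almost everywhere form of Property (D)
in Hamaguchi (2021). The next theorem shows that one can neither take $\alpha=0$
in (A) nor allow $d=3$ in (B). We leave open whether $d=2$ is allowed in (B).

\begin{theorem}\label{counter}
Let $d=3$, $T=1$ and $W=(B,W^0)$, with $B$ three-dimensional and $W^0$ scalar.
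Take $\mathbb G$ trivial, no mean field term, $U=\{0,1\}$, $h=0$, $\xi\equiv0$,
$\hat u\equiv0$, and
\[
dX=dB+u\,e_1\,dW^0.
\]
There is a terminal cost $g(\omega,y)$ such that $g,Dg,D^2g$ are bounded and
uniformly continuous in $y$, uniformly in $\omega$, and such that for $u\equiv1$
and a.e.\ $t$,
\[
\limsup_{\e\downarrow0}\frac{J(t,\hat u)-J(t,u^\e)}\e=+\infty,\qquad
\liminf_{\e\downarrow0}\frac{J(t,\hat u)-J(t,u^\e)}\e=-\infty.
\]
Moreover, no integrable $\bar q$ makes the left side of \eqref{trace} tend to zero
for a.e.\ $t$.
\end{theorem}

The same happens with deterministic coefficients and a random control $\hat u$;
see Remark \ref{det}.

\section{Some applications}\label{s4}

\subsection{The scalar mean field model}

Take $d=n=1$, $K=\R$, $\psi(y)=y$, $\zeta=0$, $\mathbb G$ trivial and
$\xi\equiv x$, and let $\hat u$ be a control. This is the model of Djehiche and
Huang (2016). Their assumptions imply Assumption \ref{A1} and (B). By (b) the
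limit in their definition exists, and \eqref{smp} is their condition with
$q^{t,x}(t)$ understood as $\bar q(t)$. An initial state in $L^2(\cF_{t_0})$,
either held fixed or moved by the dynamics, is covered by taking $t_0$ as the
origin of time. Throughout, the exceptional set of times may depend on the
initial state.

\subsection{Conditional laws and reference points}

Let $k>d/2+3$, and take
\[
K=\R\times\R^d\times H^{-k}(\R^d),\qquad \psi(y)=(0,0,\delta_y),\qquad
\zeta_t=(t,\xi_t,0).
\]
The Fourier transform shows that $\psi$ is $C^3$ with bounded derivatives. Then
$m(s)=(t,\xi_t,\mathcal L(X(s)\mid\mathcal G_t))$. Thus case (A) covers dynamics
and costs that depend on the initial time, the initial state and the whole
conditional law, with smoothness in the law measured in $H^{-k}$. One may take
$\mathbb G=\mathbb F$, the filtration generated by $\xi$, or a delayed filtration.

\subsection{Portfolio selection with a nonquadratic risk}

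Let $d=n=1$, $U=\R$ and $\mathbb G=\mathbb F$. Consider
\[
dX=(rX+\theta u)\,ds+\varsigma u\,dW,\qquad
J(t,u)=E_t\big[\Phi(\xi_t,X(T)-E_tX(T))-X(T)\big],
\]
where $r,\theta,\varsigma$ are bounded progressive processes. Let $\Phi$ have
bounded H\"older second derivatives and be convex in its second variable, with
derivative $\Phi'$ in that variable. Let $\hat u$ be a control with
$(\hat u(s))_{s\le T}$ moderate, and let $\xi$ be the wealth it generates from a
constant initial value. Then
\[
dp^t=-rp^t\,ds+q^t\,dW,\qquad p^t(T)=1-\Phi'+E_t\Phi',
\]
and $P^t\le0$ by convexity. Since
$\cK=(v-\hat u)(\theta\bar p+\varsigma\bar q)
+\frac12\bar P\varsigma^2(v-\hat u)^2$,
the control $\hat u$ is an equilibrium if and only if
$\theta\bar p+\varsigma\bar q=0$ a.e. The familiar mean-variance condition
therefore remains necessary and sufficient for nonquadratic, state dependent risk
in a market with random coefficients.

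\section{Proof of Theorem \ref{main}}\label{s5}

Assumption \ref{A1} is in force throughout this section. We indicate where
Assumption \ref{A2} is used.

\subsection{Preliminary estimates}

Let $\nu=ds+\delta_T$ on $[0,T]$, and put
\[
|f|_r^2=\int_{[r,T]}|f|^2\,d\nu,\qquad \|f\|_r^2=E|f|_r^2 .
\]
Martingale integrands are set to zero at $T$. The letters $\Gamma,\Gamma_s$ denote
members of moderate families whose bounds do not depend on times, partitions or
$\e$, nor on the choice of a control in a given bounded set. For a random variable
$c\ge0$, the notation $Y=O(c)$ means $|Y|\le c\Gamma$. For processes on $[r,T]$,
$|Y|$ stands here for the supremum norm in the case of states, mean field terms
and the components $p,P$. It stands for $|Y|_r$ in the case of martingale
integrands, multipliers $\lambda$ and other integrands. H\"older's inequality
gives
\begin{equation}\label{hold}
\|\Gamma\,(c\wedge1)\|_{L^2}\le C_\eta\|c\|_{L^2}^{1-\eta},\qquad 0<\eta<1,
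\end{equation}
and likewise on $\Omega\times[r,T]$.

We use the usual $L^k$ estimates, $k\ge2$, for linear equations on $[r,T]$ with
bounded progressive coefficients $A,B$ and values in a separable Hilbert space.
For $\cF_r$-measurable $c$ they read as follows.
\begin{itemize}
\item[(E1)] If $dY=(AY+f)\,ds+(BY+f')\,dW$ and
$|Y(r)|+\int_r^T|f|\,ds+|f'|_r=O(c)$, then $Y=O(c)$.
\item[(E2)] If $dY=-(AY+BZ)\,ds-dV+Z\,dW$, with $V$ continuous and adapted, and
$|Y(T)|+\sup|V|=O(c)$, then $(Y,Z)=O(c)$.
\end{itemize}
Division by $c$ reduces both to $c=1$, and the change of unknown $Y+V$ reduces
(E2) to an ordinary BSDE.

Equation \eqref{sde} is uniquely solvable for $\hat u$ and $u^\e$ by Picard
iteration. Gronwall's lemma gives $\Lambda^t-a_t=O(\sqrt{r-t})$ on $[t,r]$. Hence
the quantities in Assumption \ref{A1}(iv) remain moderate along $\Lambda^t$.

Given $\cF_r$-measurable $y\in\R^d$ and paths $m,\lambda\in L^2(\nu;K)$, consider
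on $[r,T]$ the \emph{frozen system}
\begin{equation}\label{frozen}
\begin{aligned}
dX&=\hat b(s,X,m)\,ds+\hat\sigma(s,X,m)\,dW,\qquad X(r)=y,\\
dp&=-\{\hat H_y(s,X,m,p,q)+\psi'(X)^*\lambda\}\,ds+q\,dW,\qquad
p(T)=-g_y+\psi'^*\lambda(T).
\end{aligned}
\end{equation}
Write $q=q[r;y,m,\lambda]$. The solution is affine in $\lambda$, and its linear
part solves
\begin{equation}\label{linpart}
d\mathsf p=-\{\hat b_y^*\mathsf p+\hat\sigma_y^*\mathsf q+\psi'^*\lambda\}\,ds
+\mathsf q\,dW,\qquad \mathsf p(T)=\psi'^*\lambda(T).
\end{equation}
Let $\rho(s)=e^{Ms}$ for $s<T$ and $\rho(T)=Me^{MT}$. It\^o's formula for
$e^{Ms}|\mathsf p|^2$ and Young's inequality give, for large $M$,
\begin{equation}\label{contr}
E_r\int_r^T\rho\,(|\mathsf p|^2+|\mathsf q|^2)\,ds
\le\frac CM\int_{[r,T]}\rho\,|\lambda|^2\,d\nu .
\end{equation}
So the second line of \eqref{adj1} is a fixed point equation for a contraction,
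also conditionally on $\mathcal G_t$. It follows that \eqref{adj1} is uniquely
solvable and that $\lambda^t=O(1)$. Equation \eqref{adj2} is an ordinary linear
BSDE, and by (E2), $(p^t,q^t,P^t,Q^t)=O(1)$.

For $t\le r$ we have $q^t=q[r;X^t(r),m^t,\lambda^t]$ on $[r,T]$. All parameters
used below satisfy $\lambda=O(1)$, and $(y,m)$ is within $O(1)$ of $(X^t(r),m^t)$
for some $t\le r$. Thus $(p,q)=O(1)$. For two such parameters, put
$c=|y'-y|+|m'-m|_r$. Then (E1) and (E2) yield
\begin{equation}\label{lip}
X'-X=O(c),\qquad (p'-p,q'-q)=O\big((c\wedge1)+|\lambda'-\lambda|_r\big).
\end{equation}

\subsection{Dependence on the initial time}

Call a function $w(t,r)\ge0$ of $t\le r$ \emph{tame} if, for every $\eta>0$,
\[
\sum_{k<N}w(t_k,t_{k+1})^2\le C_\eta N^\eta
\qquad\text{for all $N$ and all }0\le t_0\le\dots\le t_N\le T.
\]
Sums of tame functions are tame. By H\"older's inequality, so is any $w'$ with
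$w'\le C_\eta w^{1-\eta}$ for all $\eta\in(0,1)$. Moreover $w(t,r)\to0$ as
$r\downarrow t$, except for countably many $t$. Indeed, $N$ points at which the
upper limit exceeds $c>0$ give $Nc^2\le CN^{1/2}$.

\begin{lemma}\label{boot}
Let $\Xi^t$ be Hilbert space valued processes on $[t,T]$ with
$\sup_t\|\Xi^t\|_t<\infty$. Suppose that for each $\kappa>0$ there are a tame $w$
and a deterministic weight $\rho$, bounded above and away from zero, such that
\[
\|\Xi^r-\Xi^t\|_{\rho,r}\le\kappa\|E^r\Xi^r-E^t\Xi^t\|_{\rho,r}+w(t,r),
\qquad\text{where }\|f\|_{\rho,r}=\|\sqrt\rho f\|_r .
\]
Then $\|E^r\Xi^r-E^t\Xi^t\|_r$ and $\|(E^r-E^t)\Xi^t\|_t$ are tame. The same holds
with $E_t$ in place of $E^t$.
\end{lemma}

\begin{proof}
Given $\eta$, take $\kappa<1/2$ with $(1-2\kappa)^{-1}\le2^\eta$. Put
$e(t,r)=\|(E^r-E^t)\Xi^t\|_{\rho,t}$. We have
\[
\|E^r\Xi^r-E^t\Xi^t\|_{\rho,r}\le e(t,r)+\|\Xi^r-\Xi^t\|_{\rho,r},
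\qquad\text{so}\qquad
\|\Xi^r-\Xi^t\|_{\rho,r}\le2\kappa e(t,r)+2w(t,r).
\]
For $t\le r\le t'$, let $e'=\|(E^{t'}-E^r)\Xi^t\|_{\rho,r}$. Orthogonality of
martingale increments and the triangle inequality give
\[
e(t,r)^2+e'^2\le e(t,t')^2,\qquad e(r,t')\le e'+\|\Xi^r-\Xi^t\|_{\rho,r}.
\]
By repeating points we may assume $N=2^l$. Let $S_j$ be the $\ell^2$ norm of $e$
over the $2^j$ intervals obtained by keeping every $2^{l-j}$th point. Minkowski's
inequality gives
\[
S_0\le C,\qquad S_{j+1}\le S_j+2\kappa S_{j+1}+C2^{\eta j}.
\]
Hence $S_l\le C(l+1)2^{\eta l}$. The weighted and unweighted norms are equivalent
and $\eta$ is arbitrary, so both claims follow.
\end{proof}

\begin{lemma}\label{energy}
Suppose $\sup_t\|Z^t\|_t<\infty$ and $\|Z^r-Z^t\|_r\le w(t,r)^\alpha$, with $w$
tame and $0<\alpha<1$. Then, for all $t_0\le\dots\le t_N$,
\[
\sum_{k<N}E\int_{t_k}^{t_{k+1}}|Z^{t_k}|^2\,ds\le C_\eta N^{1-\alpha+\eta}.
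\]
\end{lemma}

\begin{proof}
Thin the points as in the preceding proof, and let $S_j^2$ be the sum at level
$j$. Inserting $r$ in $[t,t']$ replaces $Z^t$ by $Z^r$ on $[r,t']$. Thus
$S_{j+1}-S_j\le(\sum w^{2\alpha})^{1/2}\le C2^{j(1-\alpha+\eta)/2}$. Now sum over
$j$.
\end{proof}

By It\^o's formula, $m^t(s)=m^t(t)+\int_t^s\beta^t$, where
\[
\beta^t(s)=E^t\mathcal A(s,\Lambda^t(s)),\qquad
\mathcal A=\ind_{\{s<T\}}\Big(\psi'\hat b
+\tfrac12\sum_j\psi''(\hat\sigma^j,\hat\sigma^j)\Big).
\]
The difference between players $t$ and $r\ge t$ is therefore described by the
$\cF_r$-measurable variable
\[
\Delta_{t,r}=\big(\xi_r-X^t(r),\ m^r(r)-m^t(r),\ (\beta^r-\beta^t)\ind_{[r,T]},\
(\lambda^r-\lambda^t)\ind_{[r,T]}\big),
\]
with values in the Hilbert space $\Theta=\R^d\times K\times L^2(\nu;K)^2$. On
$[r,T]$ we have
\begin{equation}\label{lipD}
\Lambda^r-\Lambda^t=O(|\Delta_{t,r}|),\qquad
(p^r-p^t,q^r-q^t)=O(|\Delta_{t,r}|\wedge1).
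\end{equation}

\begin{lemma}\label{tame}
The functions $w_*(t,r)=\|\Delta_{t,r}\|_{L^2}+\sqrt{r-t}$ and $\|q^r-q^t\|_r$ are
tame. For all but countably many $t$, the variables $a_r-a_t$, $p^r(r)-p^t(r)$
and $P^r(r)-P^t(r)$ tend to zero in $L^2$ as $r\downarrow t$. The processes
$a,\bar p,\bar P$ have progressive versions.
\end{lemma}

\begin{proof}
We apply Lemma \ref{boot} four times.

First take $\Xi^t=\psi(\xi_t)\ind_{\{T\}}$. The hypothesis holds with $\kappa=0$.
So $\|a_r-a_t\|_{L^2}$ is tame, and hence so is
$\|\Lambda^r(r)-\Lambda^t(r)\|_{L^2}$.

Next take $\Xi^t=\psi(X^t)$. For a tame $w$, Gronwall's lemma gives
\[
E|X^r(s)-X^t(s)|^2\le w(t,r)^2+CE\int_r^s|E^r\Xi^r-E^t\Xi^t|^2 .
\]
With $\rho(s)=e^{-Ms}$ for $s<T$ and $\rho(T)=e^{-MT}/M$, the hypothesis holds
with $\kappa=C/\sqrt M$. Thus $\|\Lambda^r-\Lambda^t\|_r$ is tame.

Third, take $\Xi^t=\mathcal A(\cdot,\Lambda^t)$. Then
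$|\Xi^r(s)-\Xi^t(s)|\le\Gamma_s(|\Lambda^r(s)-\Lambda^t(s)|\wedge1)$. By
\eqref{hold} the hypothesis holds with $\kappa=0$. So the $L^2$ norm of
$c=|\Lambda^r(r)-\Lambda^t(r)|+|\beta^r-\beta^t|_r$ is tame. Note that
$\Lambda^r-\Lambda^t=O(c)$.

Last, let $\Xi^t$ equal $\hat H_z$ on $[t,T)$ and $-g_z$ at $T$, so that
$E^t\Xi^t=\lambda^t$. In the frozen system, pass from $(\xi_r,m^r,\lambda^r)$ to
$(\xi_r,m^r,\lambda^t)$, and then to $(X^t(r),m^t,\lambda^t)$. By \eqref{contr},
the first step changes $\Xi$ by at most
$CM^{-1/2}\|\lambda^r-\lambda^t\|_{\rho,r}$ in the weighted norm. By \eqref{lip},
the second changes it by $O(c\wedge1)$ in $|\cdot|_r$, and the $L^2$ norm of this
is tame by \eqref{hold}. Hence $\|\lambda^r-\lambda^t\|_r$ is tame. This proves
that $w_*$ is tame, and \eqref{lipD} gives the same for $\|q^r-q^t\|_r$.

Now fix $t$ with $w_*(t,r)\to0$. The difference $P^r-P^t$ solves a linear BSDE on
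$[r,T]$ with the coefficients of player $r$. Its data are of two kinds. Some are
bounded multiples of $p^r-p^t$, $q^r-q^t$ and $\lambda^r-\lambda^t$. The others
are the fixed processes $1,p^t,q^t,\lambda^t,P^t,Q^t$ multiplied by differences of
bounded continuous functions at $\Lambda^r$ and $\Lambda^t$. All tend to zero, the
latter by dominated convergence. So $P^r(r)-P^t(r)\to0$ in $L^2$.

The adapted processes $a,\bar p,\bar P$ are thus right continuous in $L^2$ off a
countable set. They therefore have measurable, and hence progressive, versions.
For $a$, this uses only Assumption \ref{A1}(i).
\end{proof}

We next linearize the system of player $r$ in a direction
$(y,z,\beta,\lambda)\in\Theta$. With $\dot\Lambda=(\dot X,\dot m)$ and
coefficients evaluated along her solution, the equations are
\begin{equation}\label{dot}
\begin{aligned}
\dot m(s)&=z+\int_r^s\beta,\qquad
d\dot X=D\hat b\,\dot\Lambda\,ds+D\hat\sigma\,\dot\Lambda\,dW,\qquad \dot X(r)=y,\\
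d\dot p&=-\{\hat b_y^*\dot p+\hat\sigma_y^*\dot q\}\,ds-dV+\dot q\,dW,\\
V(s)&=\int_r^s\{D\hat H_y\,\dot\Lambda+(\psi''\dot X)^*\lambda^r+\psi'^*\lambda\},\\
\dot p(T)&=\big(-Dg_y\,\dot\Lambda+(\psi''\dot X)^*\lambda^r+\psi'^*\lambda\big)(T).
\end{aligned}
\end{equation}
We solve these for all directions at once. A bounded linear map from $\Theta$ to a
finite dimensional space is an element of a finite power of $\Theta$. In these
Hilbert spaces the sources $\hat b_z\dot m$ and $\hat\sigma_z\dot m$ are bounded,
so $\dot X=O(1)$ by (E1). Then $V$ is continuous and $O(1)$, and (E2) gives
$(\dot p,\dot q)=O(1)$. Denote the resulting operator valued processes by
$\dot\Lambda^r,\dot p^r,\dot q^r$. Applied to an $\cF_r$-measurable direction, they
solve \eqref{dot} in that direction. Let $\dot q^r_\lambda$ be the restriction of
$\dot q^r$ to the directions $(0,0,0,\lambda)$.

\begin{lemma}\label{lin}
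Under (A), for $t\le r$,
\begin{align}
q^r-q^t-\dot q^r\Delta_{t,r}&=O(|\Delta_{t,r}|^{1+\alpha})
\quad\text{on }[r,T],\label{lin1}\\
\|\dot q^r-\dot q^t\|_r&\le Cw_*(t,r)^\alpha.\label{lin2}
\end{align}
Without (A), estimate \eqref{lin2} holds for $\dot q_\lambda$ with $\alpha=1/2$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_{t,r}$ and
\[
x=|\Lambda^r-\Lambda^t|,\qquad S=1+|p^r|+|q^r|+|\lambda^r|,\qquad
S'=|p^r-p^t|+|q^r-q^t|+|\lambda^r-\lambda^t|.
\]
Recall that bounded Lipschitz functions are $\alpha$-H\"older. We have
$m^r-m^t=\dot m^r\Delta$ exactly. The process $X^r-X^t-\dot X^r\Delta$ starts from
zero and solves an equation of type (E1) with sources bounded by $Cx^{1+\alpha}$.
It is therefore $O(|\Delta|^{1+\alpha})$. In the driver of \eqref{frozen}, the
remainder of the first order Taylor expansion at the solution of player $r$ is at
most
\[
C\,(Sx^{1+\alpha}+S'x^\alpha).
\]
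By \eqref{lipD} its time integral is $O(|\Delta|^{1+\alpha})$. The same bound holds
for the terminal remainder. Now (E2) gives \eqref{lin1}.

For \eqref{lin2} put $c=|\Delta|^\alpha+\sqrt{r-t}$. The operator
$\dot m^r-\dot m^t$ has norm at most $\sqrt{r-t}$, and
$\dot X^r(r)-\dot X^t(r)=O(\sqrt{r-t})$. The coefficients of the two forward
equations differ by at most $Cx^\alpha$. So $\dot\Lambda^r-\dot\Lambda^t=O(c)$ by
(E1). In the backward equations, $\hat b_y,\hat\sigma_y,\psi',Dg_y$ differ by at
most $Cx^\alpha$, while $D\hat H_y$ and $\langle\lambda,\psi''\rangle$ differ by at
most $C(Sx^\alpha+S')$. Hence (E2) gives $\dot q^r-\dot q^t=O(c)$. Since
$\alpha<1$, H\"older's inequality yields \eqref{lin2}.

In the directions $(0,0,0,\lambda)$ we have $\dot\Lambda=0$. No second derivative
then occurs in \eqref{dot}, so the last argument does not need (A).
\end{proof}

\subsection{The performance estimate}

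A martingale perturbation of size $\sqrt\e$ has a smaller effect on the mean field
term.

\begin{lemma}\label{mean}
Let $r=t+\e$. Let $\Lambda'=(X',m')$ satisfy, on $[r,T]$,
\[
dX'=\hat b(s,\Lambda')\,ds+\hat\sigma(s,\Lambda')\,dW,\qquad
m'=\zeta'+E^t\psi(X'),
\]
with $\zeta'$ an $\cF_t$-measurable variable. Suppose that $\zeta'-\zeta_t=O(\e)$
and $X'(r)-X^t(r)=\cM+O(\e)$, where $\cM=\int_t^rf\,dW$ and $(f(s))$ is moderate.
Then
\[
\Lambda'-\Lambda^t=O(\sqrt\e),\qquad \|m'-m^t\|_r\le\sqrt\e\,\bar w(t,r).
\]
Here $\bar w$ is tame, tends to zero as $r\downarrow t$ for every $t$, and depends
on the perturbation only through the assumed bounds.
\end{lemma}

\begin{proof}
Put $(Y,\mu)=\Lambda'-\Lambda^t$. The first claim follows from
$|\mu|\le O(\e)+CE^t|Y|$ and Gronwall's lemma in $L^k$. Let
\[
d\Phi^t=\hat b_y\Phi^t\,ds+\hat\sigma_y\Phi^t\,dW,\qquad \Phi^t(t)=I,
\]
along $\Lambda^t$, and let $A^t=\psi'(X^t)\Phi^t$. On $[r,T]$, the process
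$Y-\Phi^t\cM$ solves a linear equation with initial value $O(\e)$ and sources
bounded by $C(|Y|^2+|\mu|)$. Therefore
\[
E|Y(s)-\Phi^t(s)\cM|^2\le C\e^2+CE\int_r^s|\mu|^2 .
\]
Also $\mu=E^t[\psi'(X^t)Y]+O(\e)$. Since $\cM$ is $\cF_r$-measurable and
$E_t\cM=0$, we have $E^t[A^t\cM]=E^t[((E_r-E_t)A^t)\cM]$. Gronwall's lemma and
\eqref{hold} now give
\[
\|\mu\|_r\le C\e+C_\eta\sqrt\e\,\|(E_r-E_t)A^t\|_r^{1-\eta}.
\]
The last norm tends to zero as $r\downarrow t$. It is tame by Lemma \ref{boot}
with $\kappa=0$, because $A^r-A^t=O((|\Delta_{t,r}|\wedge1)+\sqrt\e)$ by (E1).
Dividing by $\sqrt\e$ and taking the infimum over $\eta$ defines $\bar w$.
\end{proof}

\begin{lemma}\label{spike}
Fix $t<T$, and let $\Lambda^\e$ solve \eqref{sde} for $u^\e$. In $L^1(\Omega)$,
uniformly over any bounded set of controls $u$,
\[
J(t,\hat u)-J(t,u^\e)=E^t\int_t^{t+\e}
\mathcal H(s,\Lambda^\e(s),u(s),p^t(s),q^t(s),P^t(s))\,ds+o(\e).
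\]
\end{lemma}

\begin{proof}
To obtain uniformity we let $u$ vary with $\e$ in the bounded set. Drop the
superscript $t$ on the processes, and put $(Y,\mu)=\Lambda^\e-\Lambda$ and
$\ind_\e=\ind_{[t,t+\e]}$. The terms $\delta\varphi$ are evaluated at
$(s,\Lambda^\e(s),u(s))$ and are moderate. On $[t,t+\e]$ we have
$(Y,\mu)=O(\sqrt\e)$, and Lemma \ref{mean} applies afterwards. So
$(Y,\mu)=O(\sqrt\e)$ on $[t,T]$ and $\|\mu\|_t=o(\sqrt\e)$. By interpolation,
$\mu=o(\sqrt\e)$ in every $L^k(\nu\otimes\mathbb P)$, $k<\infty$.

It\^o's formula for $\langle p,Y\rangle$ gives the identity
\begin{align*}
J(t,\hat u)-J(t,u^\e)={}&E^t\int_t^{t+\e}
\big(\langle p,\delta b\rangle+\langle q,\delta\sigma\rangle-\delta h\big)\,ds\\
&+E^t\int_t^T\big\{\hat H(s,\Lambda^\e,p,q)-\hat H(s,\Lambda,p,q)
-\langle\hat H_y+\psi'^*\lambda,Y\rangle\big\}\,ds\\
&-E^t\big[g(\Lambda^\e(T))-g(\Lambda(T))+\langle p(T),Y(T)\rangle\big].
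\end{align*}
The difference of Hamiltonians equals
$\langle\hat H_y,Y\rangle+\langle\hat H_z,\mu\rangle+\frac12\hat H_{yy}(Y,Y)$, up
to an error bounded by
\[
C(1+|p|+|q|)\big(\varpi_\e|Y|^2+|Y||\mu|+|\mu|^2\big).
\]
Here $\varpi_\e$ is bounded and tends to zero in measure, by continuity of the
second derivatives. The expected integral of this error is $o(\e)$. Moreover,
\[
E^t\langle\hat H_z,\mu\rangle=\langle\lambda,\mu\rangle,\qquad
\mu=E^t\big[\psi'Y+\tfrac12\psi''(Y,Y)\big]+O(\e^{3/2}).
\]
We expand $g$ in the same way. The last two lines of the identity then add up to
\begin{equation}\label{quad}
\tfrac12E^t\Big[\int_t^T\big(\hat H_{yy}+\langle\lambda,\psi''\rangle\big)(Y,Y)\,ds
+\langle P(T)Y(T),Y(T)\rangle\Big]+o(\e).
\end{equation}
Next,
\[
dY=(\hat b_yY+\ind_\e\delta b+f)\,ds+(\hat\sigma_yY+\ind_\e\delta\sigma+f')\,dW,
\qquad |f|+|f'|\le C(|Y|^2+|\mu|).
\]
By It\^o's formula for $\langle PY,Y\rangle$ and \eqref{adj2}, the main term of
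\eqref{quad} equals $\frac12E^t\int_t^{t+\e}\tr(\delta\sigma^*P\delta\sigma)\,ds$,
up to the conditional expectation of an integral whose integrand is at most
\[
C(|P|+|Q|)\,|Y|\,\big(|f|+|f'|+\ind_\e|\delta b|+\ind_\e|\delta\sigma|\big)
+C|P|\,|f'|\,\big(|f'|+\ind_\e|\delta\sigma|\big).
\]
Now $f,f'=o(\sqrt\e)$ in every $L^k$, and $E\int_t^{t+\e}(|P|^2+|Q|^2)\to0$. By
H\"older's inequality this error is $o(\e)$ as well.
\end{proof}

\subsection{The refinement estimate}

For a partition $\pi=(t_k)$ of $[0,T]$, let $q_\pi=q^{t_k}$ on $[t_k,t_{k+1})$.

\begin{lemma}\label{refine}
Let Assumption \ref{A2} hold, and let $\tau\le T$. Let $\pi$ have mesh at most
$\tau$ and $N\le2T/\tau$ intervals. Let $\pi'$ be obtained by inserting at most one
point in each interval. Then, for every $\gamma<\gamma_0$,
\[
E\int_0^T|q_{\pi'}-q_\pi|\,ds\le C_\gamma\tau^\gamma .
\]
\end{lemma}

\begin{proof}
Let $r_k$ be the point inserted in $[t_k,t_{k+1})$, with $r_k=t_k$ if there is
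none. Put $I_k=[r_k,t_{k+1}]$ and $w_k=w_*(t_k,r_k)$. We must bound
$\sum_kE\int_{I_k}|q^{r_k}-q^{t_k}|$. We may assume that $\tau$ is small. Below,
$\eta>0$ is arbitrarily small.

\medskip\noindent\emph{Case (A).} By \eqref{lin1} and the inequalities of
Cauchy--Schwarz and H\"older, the sum is at most
\begin{equation}\label{caseA}
\sqrt\tau\Big(\sum_kw_k^2\Big)^{1/2}
\Big(\sum_kE\int_{I_k}|\dot q^{r_k}|^2\Big)^{1/2}
+C\sqrt\tau\sum_kw_k^{1+\alpha}.
\end{equation}
By Lemmas \ref{energy} and \ref{tame} and by \eqref{lin2}, each term is at most
$C\sqrt\tau N^{(1-\alpha)/2+\eta}\le C\tau^{\alpha/2-\eta}$.

\medskip\noindent\emph{Case (B).} Now $m^t$ and $\lambda^t$ are deterministic. Put
$y_k=X^{t_k}(r_k)$ and $y_k'=\xi_{r_k}$, so that $y_k'-y_k=O(\sqrt\tau)$. On $I_k$,
\begin{equation}\label{diff}
q^{r_k}-q^{t_k}=q[r_k;y_k',m^{r_k},\lambda^{r_k}]-q[r_k;y_k,m^{t_k},\lambda^{t_k}].
\end{equation}
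Group the intervals of $\pi$ into blocks of $L=\lceil\tau^{-2/5}\rceil$ consecutive
ones, the last block being possibly shorter. Let $s_k$ be the left endpoint of the
block that contains $I_k$.

\smallskip\emph{Step 1: freezing $m$ and $\lambda$ on each block.}
Replace $\lambda^{r_k}$ by $\lambda^{t_k}$ in \eqref{diff}. The error is exactly
$\dot q_\lambda^{r_k}(\lambda^{r_k}-\lambda^{t_k})$. As for the first term of
\eqref{caseA}, the last statement of Lemma \ref{lin} bounds its total contribution
by $C\tau^{1/4-\eta}$.

Under (B), Lemma \ref{mean} applies with $\Lambda'=\Lambda^r$. It gives
$|m^r-m^t|_r\le\sqrt{r-t}\,\bar w(t,r)$. The sum of a tame function over $\pi'$ is
at most $C\tau^{-1/2-\eta}$. The triangle inequality within each block therefore
yields
\[
\sum_k\big(|m^{r_k}-m^{s_k}|_{r_k}+|m^{t_k}-m^{s_k}|_{r_k}
+\sqrt\tau\,|\lambda^{t_k}-\lambda^{s_k}|_{r_k}\big)\le CL\tau^{-\eta}.
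\]
Replace both paths $m$ in \eqref{diff} by $m^{s_k}$, using \eqref{lip}. Then replace
$\lambda^{t_k}$ by $\lambda^{s_k}$ in both terms. The error in this last replacement
is the difference of two solutions of \eqref{linpart}. They have the same input
$\lambda^{t_k}-\lambda^{s_k}$, and their coefficients differ by $O(\sqrt\tau)$. By
(E2) the error is $O(\sqrt\tau\,|\lambda^{t_k}-\lambda^{s_k}|_{r_k})$. Passing from
$L^2(I_k)$ to $L^1(I_k)$ gains a factor $\sqrt\tau$. So these replacements cost at
most $CL\tau^{1/2-\eta}\le C\tau^{1/10-\eta}$. It remains to treat
\[
R_k=q[r_k;y_k',m^{s_k},\lambda^{s_k}]-q[r_k;y_k,m^{s_k},\lambda^{s_k}].
\]

\emph{Step 2: comparison with a grid of solutions.}
Fix a block, with left endpoint $s_*$. For integers $j$ with
$|j|\le j_*=\lceil2\tau^{-1-\eta}\sqrt{L\tau}\,\rceil$, let $(X^j,p^j,q^j)$ solve the
frozen system from time $s_*$ with parameters
$(\xi_{s_*}+j\tau,m^{s_*},\lambda^{s_*})$. Since $d=1$, the quotient
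$(X^i-X^j)/((i-j)\tau)$ is a stochastic exponential with bounded coefficients. Both
it and its reciprocal are $O(1)$.

For $I_k$ in the block, let $\Omega_k\in\cF_{r_k}$ be the event on which, for all
$i\ne j$,
\begin{gather*}
\tau^\eta\le\frac{X^i(r_k)-X^j(r_k)}{(i-j)\tau}\le\tau^{-\eta},\qquad
|y_k'-y_k|\le\tau^{1/2-\eta},\\
\max\big\{|X^j(r_k)-X^j(s_*)|,\ |y_k-\xi_{s_*}|,\ |y_k'-\xi_{s_*}|\big\}
\le\tau^{-\eta}\sqrt{L\tau}.
\end{gather*}
Each condition asks that a moderate variable be at most $\tau^{-\eta}$, and their
number is polynomial in $1/\tau$. So $\mathbb P(\Omega_k^c)\le C_l\tau^l$ for every
$l$. As $R_k=O(1)$, the sets $\Omega_k^c$ contribute a negligible amount.

On $\Omega_k$, both $y_k$ and $y_k'$ lie between $X^{-j_*}(r_k)$ and $X^{j_*}(r_k)$.
Hence there are $\cF_{r_k}$-measurable indices $j_k,j_k'$ with
\[
|X^{j_k}(r_k)-y_k|\le\tau^{1-\eta},\qquad |X^{j_k'}(r_k)-y_k'|\le\tau^{1-\eta},
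\qquad |j_k'-j_k|\le3\tau^{-1/2-2\eta}.
\]
By \eqref{lip}, $R_k=q^{j_k'}-q^{j_k}+O(\tau^{1-\eta})$ on $\Omega_k$. These
remainders contribute at most $CN\sqrt\tau\,\tau^{1-\eta}\le C\tau^{1/2-\eta}$ in
total. Finally, on $\Omega_k$,
\[
|q^{j_k'}-q^{j_k}|^2\le3\tau^{-1/2-2\eta}\sum_j|q^{j+1}-q^j|^2 .
\]
The right side is the same for all $k$ in the block, and
$\|q^{j+1}-q^j\|_{s_*}\le C\tau$ by \eqref{lip}. There are at most $C/(L\tau)$
blocks. Therefore
\[
\sum_kE\int_{I_k}\ind_{\Omega_k}|q^{j_k'}-q^{j_k}|^2
\le\frac C{L\tau}\,\tau^{-1/2-2\eta}j_*\tau^2
\le CL^{-1/2}\tau^{-3\eta}\le C\tau^{1/5-3\eta}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Conclusion of the proof}

(a) In the setting of Lemma \ref{refine}, tameness of $\|q^r-q^t\|_r$ gives
$\|q_{\pi'}-q_\pi\|_{L^2(ds\otimes d\mathbb P)}\le C_\eta\tau^{-\eta}$. By
interpolation, for each $k\in[1,2)$ there is $\gamma_k>0$ such that
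$E\int|q_{\pi'}-q_\pi|^k\le C\tau^{\gamma_k}$. For $\gamma_1$ we may take any
positive number below $\gamma_0$.

Let $\tau_j=2^{-j}T$. For $c\in[0,\tau_j)$, let $\pi_{j,c}$ consist of $0$, $T$ and
the points of $c+\tau_j\mathbb Z$ between them. The progressive processes
$q_{\pi_{j,0}}$ converge in each $L^k$, $k<2$, to a limit $\bar q$. Lemma
\ref{refine} also compares each of $\pi_{j,0}$ and $\pi_{j,c}$ with their union.
Thus $E\int|q_{\pi_{j,c}}-\bar q|^k\le C\tau_j^{\gamma_k}$, uniformly in $c$.
Averaging over $c$ gives
\[
\int_0^{T-\tau_j}\Big(\frac1{\tau_j}E\int_t^{t+\tau_j}|q^t-\bar q|^k\,ds\Big)dt
\le C\tau_j^{\gamma_k}.
\]
The integrand is measurable, being right continuous off a countable set. Multiply
by $\tau_j^{-\gamma}$, with $\gamma<\gamma_k$, and sum over $j$. The series
converges for a.e.\ $t$. For $\tau_{j+1}<\e\le\tau_j$, the average over $[t,t+\e]$ is
at most twice the average over $[t,t+\tau_j]$. Hence
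\begin{equation}\label{tracek}
\frac1\e E\int_t^{t+\e}|q^t-\bar q|^k\,ds=o(\e^\gamma)\qquad\text{for a.e.\ }t.
\end{equation}
The case $k=1$ is \eqref{trace}. Uniqueness follows from Lebesgue's differentiation
theorem.

\medskip\noindent(b) Fix a time $t$ at which the limits in Lemma \ref{tame} hold,
\eqref{tracek} holds with $k=3/2$, and $\e^{-1}E\int_t^{t+\e}|\bar q|^{3/2}$ stays
bounded. This excludes a null set that does not depend on $u$. The integrand in
Lemma \ref{spike} differs from $\cK(s,u(s))$ by at most
\[
\Gamma_s\big(|p^t-\bar p|+|q^t-\bar q|+|P^t-\bar P|\big)(s)
+\Gamma_s\,(1+|\bar q(s)|)\,\big(|\Lambda^\e(s)-a_s|\wedge1\big).
\]
On $[t,t+\e]$ we have $\Lambda^\e-a_t=O(\sqrt\e)$, and $a_s\to a_t$ in $L^2$. By
H\"older's inequality with exponents $3/2$ and $3$, the expected average of this
bound over $[t,t+\e]$ tends to zero. Thus
\begin{equation}\label{final}
J(t,\hat u)-J(t,u^\e)=E^t\int_t^{t+\e}\cK(s,u(s))\,ds+o(\e)
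\end{equation}
in $L^1(\Omega)$, uniformly over bounded sets of controls. Lebesgue's theorem for
the Bochner integrable map $s\mapsto\cK(s,u(s))\in L^1(\Omega)$ gives (b).

\medskip\noindent(c) If \eqref{smp} holds, then \eqref{final} gives the uniform
statement in (c), which implies the equilibrium property. Conversely, let $\hat u$
be an equilibrium and let $v\in U$. Put $u(s)=v$ where $\cK(s,v)>0$, and
$u(s)=\hat u(s,a_s)$ elsewhere. This control is admissible, and
$\cK(s,u(s))=\cK(s,v)^+$. By (b) and Definition \ref{def},
$E^t[\cK(t,v)^+]\le0$ for a.e.\ $t$. So $\cK(\cdot,v)\le0$ a.e. Since $U$ is
separable and $\cK$ is continuous in $v$, \eqref{smp} follows. \qed

\section{Proof of Theorem \ref{counter}}\label{s6}

We look for $g$ of the form $g(y)=f(B(1)-y)$, where $f$ is a random function on
$\R^3$. Norms $\|\cdot\|_{C^i}$ include an essential supremum over $\omega$. Put
\[
\cT_\e f(t)=\e^{-1}E\big[\partial_1f(B(t))\,(W^0(t+\e)-W^0(t))\big].
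\]
Since $X^t(1)=B(1)-B(t)$, Taylor's formula gives, for $u\equiv1$,
\begin{equation}\label{red}
\big|\e^{-1}(J(t,\hat u)-J(t,u^\e))-\cT_\e f(t)\big|\le\|f\|_{C^2}.
\end{equation}

Let $\mathcal S$ be the class of random functions of the following form. They
depend measurably on the path of $B$, and smoothly on $x$ and on the increments of
$W^0$ over some dyadic grid. Each derivative in the latter variables, including
the one of order zero, is bounded by a deterministic constant.

For $f\in\mathcal S$ and nondyadic $t$, let $\mathsf D_tf$ be the derivative with
respect to the increment over the cell that contains $t$. It does not change when
the grid is refined. If $[t,t+\e]$ lies in one cell, Gaussian integration by parts
gives
\begin{equation}\label{ibp}
\cT_\e f(t)=\cT f(t):=E[\mathsf D_t\partial_1f(B(t))].
\end{equation}

\begin{lemma}\label{big}
For all $A,\delta>0$ there is $f\in\mathcal S$ with $\|f\|_{C^2}\le\delta$ and
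$\cT f(t)\ge A$ for every nondyadic $t$.
\end{lemma}

\begin{proof}
On any Euclidean space, let $\chi$ denote a smooth function with values in $[0,1]$,
equal to one on the unit ball and to zero outside the ball of radius two.

\smallskip\emph{Step 1: one scale.} Let $\phi(x)=x_1\chi(x/R_0)$. Then
$|\partial_1\phi|\le C_1$ independently of $R_0$. Fix $R_0$ so large that
$E\,\partial_1\phi(B(s))\ge3/4$ for all $s\le1$.

For a dyadic mesh $\tau$ and $0\le k<1/\tau$, put $t_k=k\tau$ and
$N_k=\tau^{-1/2}(W^0(t_{k+1})-W^0(t_k))$. Let $A_k$ be the event that at most $M$
indices $j$ satisfy $|B(t_j)-B(t_k)|\le4R_0\sqrt\tau$. Since $B$ is
three-dimensional, the expected number of such indices is at most
$1+C\sum_{j\ge1}j^{-3/2}$. So we can fix $M$, independent of $\tau$ and $k$, with
$C_1\mathbb P(A_k^c)\le1/4$. Define
\[
f_\tau(x)=\tau\sum_k\ind_{A_k}\,\phi\Big(\frac{x-B(t_k)}{\sqrt\tau}\Big)\sin N_k .
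\]
Each $x$ lies in the support of at most $M$ nonzero terms. Hence
\begin{equation}\label{scale}
|D^if_\tau|\le C\tau^{1-i/2},\qquad
|\mathsf D_tD^if_\tau|\le C\tau^{(1-i)/2},\qquad i=0,1,2.
\end{equation}
For $t\in(t_k,t_{k+1})$,
\[
\mathsf D_t\partial_1f_\tau(B(t))
=\ind_{A_k}\,\partial_1\phi\Big(\frac{B(t)-B(t_k)}{\sqrt\tau}\Big)\cos N_k .
\]
This variable is bounded by $C_1$. By independence of $B$ and $W^0$, its mean is at
least $\frac12e^{-1/2}>\frac14$.

\smallskip\emph{Step 2: many scales.} We add such terms only where the second
derivative is not yet large. Fix $R\ge1$ and define recursively
\[
F_0=0,\qquad \chi_j=\chi(D^2F_{j-1}/R),\qquad
F_j=F_{j-1}+\chi_jf_{\tau_j}\in\mathcal S .
\]
For fixed $F_{j-1}$, the product rule and \eqref{scale} show that, as $\tau\to0$,
\[
\|\chi_jf_\tau\|_{C^1}\to0,\qquad
D^2(\chi_jf_\tau)-\chi_jD^2f_\tau\to0,\qquad
\mathsf D_t\partial_1(\chi_jf_\tau)-\chi_j\mathsf D_t\partial_1f_\tau\to0,
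\]
uniformly in $(t,\omega,x)$. We also claim that, uniformly in $t$,
\[
E\langle V,D^2f_\tau(B(t))\rangle\to0,\qquad\text{where }
V=(\chi_jD^2F_{j-1})(B(t)).
\]
Indeed, given $B$, the matrix $D^2f_\tau(B(t))$ is a sum of at most $M$ terms
$c_k\sin N_k$ with $c_k$ fixed and bounded. Setting the $k$th increment of $W^0$ to
zero changes $V$ by at most $C\sqrt\tau|N_k|$, with $C$ depending on $F_{j-1}$, and
makes it conditionally independent of $N_k$. As $E\sin N_k=0$, the claim follows.

Let $C_2=1+\sup_\tau\|D^2f_\tau\|_{C^0}$ and $C_3=C_2^2+1$. Neither depends on $R$.
Taking each $\tau_j$ small enough, we obtain $\|F_j\|_{C^1}\le1$,
$|D^2(\chi_jf_{\tau_j})|\le C_2$, and
\[
E|D^2F_j(B(t))|^2\le C_3j,\qquad
\cT F_j(t)-\cT F_{j-1}(t)\ge\tfrac14-C_1\mathbb P\big(|D^2F_{j-1}(B(t))|>R\big).
\]
Near any point where $|D^2F_{j-1}|>2R$, the function $\chi_j$ vanishes. By
induction, $|D^2F_j|\le2R+C_2$ everywhere.

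For $j\le L=\lfloor R^2/(8C_1C_3)\rfloor$, Chebyshev's inequality shows that each
step increases $\cT F_j$ by at least $1/8$. Thus $\cT F_L\ge L/8$, which is of order
$R^2$, while $\|F_L\|_{C^2}\le CR$. Take $f=\delta F_L/(CR)$ with $R$ large.
\end{proof}

We now prove the theorem. Set $\e_0=1$. By Lemma \ref{big}, choose
$f_i\in\mathcal S$ and then $\e_i<\e_{i-1}$, successively, such that
\[
\|f_i\|_{C^2}\le2^{-i}\sqrt{\e_{i-1}},\qquad
\cT f_i\ge i+\sum_{l<i}\sup_t|\cT f_l(t)|,
\]
and such that $\e_i$ is at most $2^{-i}$ times the mesh of a dyadic grid common to
$f_1,\dots,f_i$. Let $f=\sum_i(-1)^if_i$. The series converges in $\|\cdot\|_{C^2}$
and each term has bounded third derivatives. So $g$ has the stated regularity.

By the Borel--Cantelli lemma, for a.e.\ $t$ and all large $i$, the interval
$[t,t+\e_i]$ lies in one cell of the $i$th grid. We apply \eqref{ibp} to the terms
$l\le i$, and the bound $|\cT_\e f_l|\le\e^{-1/2}\|f_l\|_{C^1}$ to the terms $l>i$.
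This gives
\[
(-1)^i\,\cT_{\e_i}f(t)\ge i-1.
\]
Together with \eqref{red}, this proves the first assertion.

Finally, $dp^t=q^t\,dW$ and $p^t(1)=Df(B(t))$. So $\cT_\e f(t)$ is an entry of
$\e^{-1}E\int_t^{t+\e}q^t\,ds$. If an integrable $\bar q$ as in the statement
existed, this quantity would have a finite limit for a.e.\ $t$, a contradiction.
\qed

\begin{remark}\label{det}
The randomness of $g$ can be moved into the control. By the Arzel\`a--Ascoli
theorem, $g$ takes its values in a compact subset of $C^2_{\rm loc}(\R^3)$. This
subset is the image of a Cantor set $\mathcal C\subset[2,3]$ under a continuous map
$\Psi$. Taking the least preimage gives a Borel right inverse $\Psi^{-1}$. Let $T=2$
and $U=\{0,1\}\cup\mathcal C$. Freeze the state after time $1$, remove the terminal
cost, and put
\[
h(s,y,v)=\ind_{\{s>1,\ v\in\mathcal C\}}\Psi(v)(y),\qquad
\hat u(s)=\ind_{\{s>1\}}\Psi^{-1}(g).
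\]
The coefficients are now deterministic. Together with their first two state
derivatives they are bounded and continuous in $(y,v)$, as in Djehiche and Huang
(2016). For $t+\e<1$ the difference quotients are those of Theorem \ref{counter}.
Hence their limit formula does not extend to dimension three under the same
assumptions.
\end{remark}

\end{document}
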